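\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Wz}{\mathcal{W}_0}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\HD}{\mathcal{HD}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dcut}{\delta_\square}

\title{Two Summands Suffice for Any-Dimensional Graph Universality}
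\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao, Levin, and D\'iaz recently introduced a parametric functional that accepts graphs of every size, and proved that sums of such functionals approximate every cut-continuous function of graphons. Their argument spends one summand per motif. We ask how many summands are needed and show that the answer is two. One summand is not universal, even when followed by an arbitrary scalar function. Two summands are universal, even when each layer has only two channels that depend on the input. The reduction to two summands preserves treewidth and uses a nearly optimal number of weights. It rests on an algebraic theorem: cumulants indexed by connected multigraphs linearly span all products of homomorphism densities. We also determine the worst-case error for Lipschitz targets. With $s\ge2$ summands of depth $m$ and any width of at least two, it is of order $(\log m)^{-1/2}+(\log\log sm)^{-1/2}$.
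\end{abstract}

\section{Introduction}

A model that is trained on small graphs and evaluated on large ones should approximate its target at all sizes simultaneously. For dense graphs, this amounts to uniform approximation on the compact space $(\Wz,\dcut)$ of graphons. Entrywise nonlinearities are discontinuous on this space, so Yao, Levin, and D\'iaz~\cite{YLD} proposed to build models from the functionals
\begin{equation}\label{eq:unit}
h^{a,b}_m(W)=\int_{[0,1]^m}\prod_{1\le i<j\le m}\bigl(a_{ij}W(x_i,x_j)+b_{ij}\bigr)\,dx ,
\qquad a_{ij},b_{ij}\in\RR .
\end{equation}
We call such a functional a \emph{unit}. It is computed by a network with $m$ tensor contraction layers, and the linear span of all units is dense in $C(\Wz)$~\cite{YLD}.

The appeal of~\eqref{eq:unit} is that it replaces a long list of motifs by one set of continuous weights. The universality proof does not use this feature. It sets every weight to zero or one, so that each unit is a single homomorphism density, and the list of motifs reappears as a list of summands. This raises the following question.
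\begin{center}
\fbox{\emph{How many units must be added together to obtain a universal model?}}
\end{center}
There is reason to expect an unbounded number. A unit expands into many homomorphism densities, but its coefficients are tied to each other by the product structure. Moreover, placing units side by side in a larger unit multiplies them, whereas universality seems to call for sums. We show that one subtraction removes both difficulties.

\paragraph{Main contributions.} We prove three groups of results.
\begin{enumerate}[label={},leftmargin=*]
\item (\textbf{\emph{Exactly two summands}}) Sums of two units are dense in $C(\Wz)$ (Theorem~\ref{thm:two}). A single unit is not universal under any readout, continuous or not (Theorem~\ref{thm:one}). The two units can be chosen with two input-dependent channels per layer, and this number is also minimal.
\item (\textbf{\emph{Compression}}) Let $N$ be the number of motifs with at most $d$ edges. Every linear combination of their densities is a limit of differences of two units, each supported on one fixed graph with at most $dN$ edges. The same holds within any class of motifs closed under a few natural operations, such as those of bounded treewidth (Theorem~\ref{thm:compress}).
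\item (\textbf{\emph{Sharp rates}}) We find the worst-case error for Lipschitz targets, up to absolute constants, for every number of summands, depth, and width (Theorem~\ref{thm:rates}). In particular, with width measured by input-dependent channels, fixed width is compatible with universality and fixed depth is not. This addresses a question left open in~\cite[Section~4.2]{YLD}.
\end{enumerate}

\paragraph{Outline.} After discussing related work, we fix terminology in Section~\ref{sec:prelim}. Section~\ref{sec:merge} explains how many summands can be merged into two. Section~\ref{sec:conseq} derives the universality results and the rates, and Section~\ref{sec:concl} lists limitations and open problems. Proofs are collected in the appendices.

\subsection{Related work}

\paragraph{Any-dimensional approximation.}
Universal models based on homomorphism densities appear in~\cite{MN}. Herbst and Jegelka~\cite{HJ} prove universality of invariant graphon networks for the finer metrics $\delta_p$. The model~\eqref{eq:unit} was developed within the transferability framework of~\cite{LMDV}. In all of these universality results, the number of features or summands grows with the accuracy. More recently, Levin and Chandrasekaran~\cite{LC} used sampling to obtain sketching and generalization rates across sizes, and Siegel et al.~\cite{SHLSD} proved approximation rates for invariant architectures on inputs of fixed size. We know of no earlier bound on the number of summands of the form~\eqref{eq:unit} that is independent of the target and the accuracy.

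\paragraph{Minimal architectures.}
The width of a universal ReLU network must grow with the input dimension~\cite{HS}, and the latent dimension of a universal DeepSets model must grow with the size of the set~\cite{Wag,SNS}. Here the latent dimension is two for all sizes at once. The closest analogue comes from algebraic complexity. Building on Shpilka~\cite{Shp}, Kumar~\cite{Kum} showed that every complex homogeneous polynomial is a limit of sums of two products of affine forms. We borrow from that work the idea of expanding products near the constant one. There, the affine forms are arbitrary, and the required spanning statement is the classical fact that powers of linear forms span all polynomials. In~\eqref{eq:unit} each factor sees one edge and the product is then integrated, so a different spanning theorem is needed. Subtracting a frozen copy of a model and rescaling is also the mechanism of lazy training~\cite{COB}.

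\paragraph{Graph algebras and graph limits.}
For simple graphs, the cumulants used below are the graphon versions of the graph cumulants of Gunderson and Bravo-Hermsdorff~\cite{GB}. They generate the algebra of densities but do not span it. Dvo\v{r}\'ak~\cite{Dvo} proved that homomorphism counts from $2$-degenerate graphs determine a finite graph, and Borgs, Chayes, and Lov\'asz~\cite{BCL} recovered edges of a motif from their subdivisions by a spectral argument. Our reduction to width two is a quantitative form of these ideas. The lower bound on the rates combines Warren's method~\cite{War} with a packing of graphon space in the spirit of~\cite{CF,KV}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Graphs are finite and simple, and $e(F)$ is the number of edges of $F$. We identify a set of edges with the graph that it forms. A leaf is a vertex of degree one. For $a\in\RR^E$, $S\subseteq E$, and a multi-index $\alpha$, we write $a^S=\prod_{e\in S}a_e$, $a^\alpha=\prod_e a_e^{\alpha_e}$, and $|\alpha|=\sum_e\alpha_e$. The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to positive absolute constants.

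\paragraph{Graphons.}
A graphon is a symmetric measurable map $W\colon[0,1]^2\to[0,1]$. Symmetric matrices are identified with step functions. The cut norm is $\|U\|_\square=\sup_{A,B}|\int_{A\times B}U|$, and $\dcut(U,W)=\inf_\varphi\|U-W^\varphi\|_\square$, where $\varphi$ ranges over measure-preserving bijections and $W^\varphi(x,y)=W(\varphi x,\varphi y)$. Identifying graphons at distance zero gives the compact metric space $\Wz$. We equip $C(\Wz)$ with the supremum norm $\|\cdot\|_\infty$. The homomorphism density
\[
t(F,W)=\int_{[0,1]^{V(F)}}\prod_{ij\in E(F)}W(x_i,x_j)\,dx
\]
is $e(F)$-Lipschitz on $\Wz$ and is multiplicative over disjoint unions. See~\cite{Lov} for these facts.

\paragraph{Units and their motifs.}
In the network of~\cite{YLD} that computes~\eqref{eq:unit}, layer $i$ integrates the variable $x_i$ against the channels $a_{ij}W+b_{ij}$ with $j>i$. A channel with $a_{ij}=0$ only rescales the output, so we do not count it.

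\begin{definition}
The \textbf{motif} of the unit $h_m^{a,b}$ is the graph on $\{1,\dots,m\}$ whose edges are the pairs with $a_{ij}\ne0$. The \textbf{size} of the unit is the number of these edges, its \textbf{depth} is $m$, and its \textbf{width} is $\max_i\#\{j>i: a_{ij}\ne0\}$.
\end{definition}

Scalar multiples of units are units, and the depth can be increased by adding isolated vertices. Our constructions use only multiples of units with $b\equiv1$. For a graph $G$ with edge weights $a$, we write such a unit as
\begin{equation}\label{eq:Z}
Z_G(a;W)=\int\prod_{ij\in E(G)}\bigl(1+a_{ij}W(x_i,x_j)\bigr)\,dx=\sum_{S\subseteq E(G)}a^S\,t(S,W),
\end{equation}
and we let $Z_G(a)$ denote the function $Z_G(a;\cdot)$.

\begin{definition}
An isomorphism-closed class $\cC$ of graphs is \textbf{admissible} if it contains $K_2$ and is closed under subgraphs, disjoint unions, and gluing. Here, gluing takes two disjoint graphs and identifies an edge of one with an edge of the other, keeping the common edge.
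\end{definition}

\begin{example}\label{ex:D}
The classes of all graphs, of planar graphs, and of graphs of treewidth at most $k$, for $k\ge1$, are admissible. Another example is the class $\cD$ of graphs with the following property: for every clique $Q$ of at most two vertices, possibly empty, the vertices can be ordered so that $Q$ comes last and each vertex has at most two later neighbors. This class contains every graph whose vertices of degree at least three are pairwise nonadjacent. These claims about $\cD$ are checked in Appendix~\ref{app:prelim}. For $G\in\cD$, the functions $Z_G(a)$ and $t(G,\cdot)$ are units of width at most two.
\end{example}

Let $\HD_d(\cC)$ be the span of the densities of graphs in $\cC$ with at most $d$ edges, including the constants. Let $N_d(\cC)$ be the number of isomorphism classes of graphs in $\cC$ with between $1$ and $d$ edges and no isolated vertices. Densities of distinct connected graphs with at least one edge are algebraically independent~\cite{ELS}, so $\dim\HD_d(\cC)=N_d(\cC)+1$.

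\section{How to merge many summands into two?}\label{sec:merge}

Since $Z_G$ is multiplicative over the components of $G$, its logarithm is additive. Near the constant function one, the difference of two units behaves like the difference of their logarithms. Thus we need to know which functions are linear combinations of Taylor coefficients of $\log Z_G$.

\paragraph{Cumulants.}
Fix an admissible class $\cC$ and $d\ge1$. Take an indeterminate $t_F$ of degree $e(F)$ for each connected $F\in\cC$ with at least one edge, up to isomorphism. Let $\cA$ be the real polynomial ring in these indeterminates, modulo all terms of degree greater than $d$. Let $\fm\subseteq\cA$ be the ideal of elements with no constant term. It is nilpotent and has dimension $N_d(\cC)$. For an edge set $S$, let $t_S$ be the product of $t_F$ over the components $F$ of $S$. We evaluate elements of $\cA$ on graphons through the linear map that sends $t_S$ to $t(S,\cdot)$ for $|S|\le d$.

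For $G\in\cC$, put $\bZ_G(a)=\sum_{S\subseteq E(G)}a^St_S\in1+\fm$ and define the \emph{cumulants} $\kappa_G(\alpha)$ by
\[
\log\bZ_G(a)=\sum_{1\le|\alpha|\le d}\kappa_G(\alpha)\,a^\alpha .
\]
The cumulant $\kappa_G(\alpha)$ is homogeneous of degree $|\alpha|$, and its value at $W$ is the coefficient of $a^\alpha$ in the Taylor series of $\log Z_G(a;W)$. It depends only on the multigraph with edge multiplicities $\alpha$, and it vanishes if that multigraph is disconnected.

\begin{example}
Let $G$ be the path with two edges, $p=t_{K_2}$, $q=t_G$, and $d\ge3$. Then $\bZ_G(a)=1+(a_1+a_2)p+a_1a_2q$, and
\[
\kappa_G(1,0)=p,\qquad \kappa_G(1,1)=q-p^2,\qquad \kappa_G(2,0)=-\tfrac12p^2,\qquad \kappa_G(2,1)=p^3-pq .
\]
\end{example}

The Stone--Weierstrass theorem does not apply directly to the span of the cumulants, because it is not evidently closed under products. The example suggests that repeated edges supply some of the missing products. The main technical result says that they supply all of them.

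\begin{theorem}[Cumulants span]\label{thm:span}
The cumulants $\kappa_G(\alpha)$, with $G\in\cC$ connected and $e(G)\le d$, span $\fm$ as a real vector space.
\end{theorem}

\paragraph{The strategy.} We pass from cumulants to pairs of units in three steps. The first two prove Theorem~\ref{thm:span}; see Appendix~\ref{app:span}.
\begin{enumerate}[leftmargin=10pt]
\item[] \textbf{Step 1 (Independence).} Show that the weighted numbers of copies of connected graphs through a fixed edge satisfy no polynomial relation, apart from the count of the edge itself being one.
\item[] \textbf{Step 2 (Products).} Repeat that edge $k$ times. To leading order, this yields the $k$th power of a linear form in the $t_F$. By Step~1, there are enough such powers to recover every product of $k$ densities.
\item[] \textbf{Step 3 (Linearization).} Place a basis of logarithmic derivatives on the components of one graph, and replace a directional derivative by a difference quotient.
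\end{enumerate}

The outcome is the following theorem, proved in Appendix~\ref{app:compress}.

\begin{theorem}[Compression into two units]\label{thm:compress}
Let $\cC$ be admissible, $d\ge1$, and $N=N_d(\cC)$. There exist a graph $G\in\cC$ with $N$ components of at most $d$ edges each, edges $e_1,\dots,e_N$ of $G$, and positive edge weights $a$ with the following property. For every $g\in\HD_d(\cC)$, every $\varepsilon>0$, and every sufficiently small $\lambda>0$, there are $c,c'>0$ and positive weights $a'$, equal to $\lambda a$ outside $\{e_1,\dots,e_N\}$, such that
\[
\bigl\|\,g-\bigl(c'Z_G(a')-c\,Z_G(\lambda a)\bigr)\bigr\|_\infty\le\varepsilon .
\]
\end{theorem}

Hence sums of two units with motifs in $\cC$ have the same closure as arbitrary sums of such units. For instance, passing to two summands never requires a larger treewidth. The graph $G$ depends on neither $g$ nor $\varepsilon$, and the two units have total size at most $2dN$. This is nearly optimal even among sums of any length, as we show in Appendix~\ref{app:size}.

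\begin{proposition}[Size lower bound]\label{prop:size}
If every element of $\HD_d(\cC)$ is a uniform limit of sums of units of total size at most $\nu$, then $\nu\ge N_d(\cC)/2$.
\end{proposition}

When $\cC$ contains all trees, $N$ grows at least exponentially in $d$, so the two bounds differ by a factor $O(\log N)$.

\section{Consequences for universality}\label{sec:conseq}

We now show that two units are universal (Section~\ref{sec:two}), that one is not (Section~\ref{sec:one}), and how fast the error decreases (Section~\ref{sec:rates}).

\subsection{Two units}\label{sec:two}

Theorem~\ref{thm:compress} for the class of all graphs, together with the density of homomorphism densities, already shows that two units are universal. To control the width as well, we approximate using the class $\cD$ of Example~\ref{ex:D}. The next bound is proved in Appendix~\ref{app:jackson}.

\begin{proposition}[Approximation by narrow motifs]\label{prop:jackson}
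For every $1$-Lipschitz $f\colon\Wz\to\RR$ and every $d\ge2$, there is $g\in\HD_d(\cD)$ with $\|f-g\|_\infty\le C/\sqrt{\log d}$.
\end{proposition}

Lipschitz functions are dense in $C(\Wz)$. Combining the proposition with Theorem~\ref{thm:compress} for $\cC=\cD$ therefore gives our main result.

\begin{theorem}[Universality of two units]\label{thm:two}
For every $f\in C(\Wz)$ and $\varepsilon>0$, there are units $h_+$ and $h_-$ of width at most two, with nonnegative parameters and a common motif, such that
\[
\sup_{W\in\Wz}\bigl|f(W)-h_+(W)+h_-(W)\bigr|\le\varepsilon .
\]
\end{theorem}

\subsection{One unit}\label{sec:one}

On constant graphons, a unit is a polynomial with only real roots. This rules out universality of a bare unit. It does not by itself rule out a unit followed by a nonlinear readout, since the edge density already separates constant graphons. Adding a second direction settles that case too; the proof is in Appendix~\ref{app:one}.

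\begin{theorem}[No readout makes one unit universal]\label{thm:one}
There is a Lipschitz function $f\colon\Wz\to\RR$ such that $\|f-\sigma\circ h\|_\infty\ge1/384$ for every unit $h$, of any depth and width, and every function $\sigma\colon\RR\to\RR$.
\end{theorem}

The obstruction is specific to real parameters. Theorem~\ref{thm:span} and the roots-of-unity device of~\cite{Shp,Kum} give the following complement, proved in Appendix~\ref{app:complex}.

\begin{proposition}[Universality of one complex unit]\label{prop:complex}
Every real-valued $f\in C(\Wz)$ is a uniform limit of single units with complex parameters and width at most two.
\end{proposition}

\subsection{Approximation rates}\label{sec:rates}

For $s,w\ge1$ and $m\ge2$, define
\[
\cE(s,m,w)=\sup_f\ \inf_{h_1,\dots,h_s}\|f-(h_1+\dots+h_s)\|_\infty ,
\]
where $f$ ranges over $1$-Lipschitz functions on $\Wz$, and the $h_i$ range over real units of depth $m$ and width at most $w$.

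\begin{theorem}[Sharp rates]\label{thm:rates}
If $s=1$ or $w=1$, then $\cE(s,m,w)\asymp1$. If $s,w\ge2$, then
\[
\cE(s,m,w)\asymp\frac1{\sqrt{\log m}}+\frac1{\sqrt{\log\log(sm)}} .
\]
\end{theorem}

The proof appears in Appendix~\ref{app:rates}. Thus width beyond two improves the error by at most a constant factor. Likewise, for a given total number $sm$ of layers, two summands are optimal up to a constant factor. Additional summands do help when the depth is limited: the least depth needed for error $\varepsilon$ is $\exp\exp(\Theta(\varepsilon^{-2}))$ with two summands, and $\exp(\Theta(\varepsilon^{-2}))$ with arbitrarily many.

\section{Conclusions and future work}\label{sec:concl}

The graph model of~\cite{YLD} remains universal with two summands and two input-dependent channels per layer, and neither number can be lowered. These results have three limitations. First, the order of the hidden tensors still grows. This is unavoidable, since motifs of bounded treewidth do not distinguish all graphs~\cite{CFI,Dvo}. Second, our two units are large and nearly cancel, and we make no claim about conditioning or training. It would be interesting to know whether boundedly many units, each of norm $O(\|f\|_\infty)$, can suffice. Third, Theorem~\ref{thm:compress} concerns limits. We do not know whether every linear combination of homomorphism densities is exactly equal to a sum of boundedly many units.

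\begin{thebibliography}{99}\small
\bibitem{YLD} S.~Yao, E.~Levin, and M.~D\'iaz. Any-dimensional invariant universality. arXiv:2605.23156, 2026.
\bibitem{MN} T.~Maehara and H.~NT. A simple proof of the universality of invariant/equivariant graph neural networks. arXiv:1910.03802, 2019.
\bibitem{HJ} D.~Herbst and S.~Jegelka. Higher-order graphon neural networks: approximation and cut distance. arXiv:2503.14338, 2025.
\bibitem{LMDV} E.~Levin, Y.~Ma, M.~D\'iaz, and S.~Villar. On transferring transferability: towards a theory for size generalization. \emph{NeurIPS}, 2025.
\bibitem{LC} E.~Levin and V.~Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.
\bibitem{SHLSD} J.~W. Siegel, S.~Hordan, H.~Lawrence, A.~Syed, and N.~Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
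\bibitem{Wag} E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, M.~A. Osborne, and I.~Posner. Universal approximation of functions on sets. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{SNS} A.~Syed, A.~Nambiar, and J.~W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
\bibitem{Shp} A.~Shpilka. Affine projections of symmetric polynomials. \emph{J. Comput. System Sci.}, 65, 2002.
\bibitem{Kum} M.~Kumar. On the power of border of depth-3 arithmetic circuits. \emph{ACM Trans. Comput. Theory}, 12, 2020.
\bibitem{COB} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{GB} L.~M. Gunderson and G.~Bravo-Hermsdorff. Introducing graph cumulants: what is the variance of your social network? arXiv:2002.03959, 2020.
\bibitem{Dvo} Z.~Dvo\v{r}\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory}, 64, 2010.
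\bibitem{BCL} C.~Borgs, J.~Chayes, and L.~Lov\'asz. Moments of two-variable functions and the uniqueness of graph limits. \emph{Geom. Funct. Anal.}, 19, 2010.
\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem{CF} D.~Conlon and J.~Fox. Bounds for graph regularity and removal lemmas. \emph{Geom. Funct. Anal.}, 22, 2012.
\bibitem{KV} O.~Klopp and N.~Verzelen. Optimal graphon estimation in cut distance. \emph{Probab. Theory Related Fields}, 174, 2019.
\bibitem{Lov} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem{ELS} P.~Erd\H{o}s, L.~Lov\'asz, and J.~Spencer. Strong independence of graphcopy functions. In \emph{Graph Theory and Related Topics}. Academic Press, 1979.
\bibitem{CFI} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
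\bibitem{LovEx} L.~Lov\'asz. \emph{Combinatorial Problems and Exercises}. North-Holland, second edition, 1993.
\end{thebibliography}

\appendix

\section{Deferred details from Section~\ref{sec:prelim}}\label{app:prelim}

We verify the claims about $\cD$ in Example~\ref{ex:D}. Restricting and concatenating orderings shows that $\cD$ is closed under subgraphs and disjoint unions. Suppose that $G$ is obtained by gluing $G_1,G_2\in\cD$ along an edge $e$. Any clique $Q$ of $G$ lies in one of the two graphs, say $G_1$. First list $V(G_2)\setminus e$ according to an ordering of $G_2$ that ends with $e$. Then list $V(G_1)$ according to an ordering that ends with $Q$. Each vertex has at most two later neighbors, so $G\in\cD$.

Now suppose that the vertices of degree at least three in $G$ are pairwise nonadjacent. List the vertices outside $Q$ of degree at most two, then the other vertices outside $Q$, and finally $Q$. All later neighbors of a vertex in the second group belong to $Q$. Hence $G\in\cD$.

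\section{Deferred proofs from Section~\ref{sec:merge}}

\subsection{Proof of Theorem~\ref{thm:span}}\label{app:span}

A \emph{rooted graph} is a graph $H\in\cC$ with a distinguished ordered edge $uv$. Let $\cR$ be the real vector space whose basis consists of the isomorphism classes $[H]$ of connected rooted graphs with at most $d$ edges. Set $[H]=0$ when $e(H)>d$. Gluing along the root edge makes $\cR$ a commutative algebra. Its identity is $[K_2]$, and the other basis elements span a nilpotent ideal.

Let $\cV\subseteq\cA$ be the linear span of the indeterminates $t_F$, and let $\cV'$ be the span of those with $F\ne K_2$. Forgetting the root defines a linear map $\tau\colon\cR\to\cV$ with $\tau[H]=t_H$. For a rooted graph $H$ with real weights $a$ on $E(H)\setminus\{uv\}$, define
\[
\Phi_H(a)=\sum_{\substack{S\subseteq E(H)\setminus\{uv\}\\ S+uv\text{ connected}}}a^S\,[S+uv],
\qquad
P_H(a)=\tau\Phi_H(a)\in t_{K_2}+\cV' .
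\]
Finally, let $\cL\subseteq\cR$ be the linear span of all the elements $\log\Phi_H(a)$. The values of a vector-valued polynomial on a nonempty open set span the same space as its coefficients. In particular, $\cL$ contains every coefficient of the polynomial $a\mapsto\log\Phi_H(a)$.

Step~1 of the strategy consists of three lemmas. The first is a variant of a standard fact about nonseparating edges; compare~\cite[\S6]{LovEx}.

\begin{lemma}\label{lem:edge}
Let $F$ be a connected graph with at least two edges. There are distinct edges $uv,uw$ and a set $J$ of leaves adjacent to $u$, with $v,w\notin J$, such that $F-(J\cup\{u,v\})$ is connected.
\end{lemma}

\begin{proof}
Take a depth-first search tree whose search begins along a path with two edges. Let $v$ be a deepest vertex, $u$ its parent, and $w$ the parent of $u$. Let $J$ consist of the children of $u$, other than $v$, that have degree one in $F$. No child of $u$ has children, so deleting $u$ and its children leaves a subtree. A child of $u$ outside $J\cup\{v\}$ has a neighbor other than $u$. Every edge of $F$ joins a vertex to one of its ancestors, so this neighbor lies in the subtree.
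\end{proof}

\begin{lemma}\label{lem:onto}
We have $\tau(\cL)=\cV'$.
\end{lemma}

\begin{proof}
The space $\cL$ lies in the nilpotent ideal of $\cR$, so $\tau(\cL)\subseteq\cV'$. For the converse, let $F\in\cC$ be connected with $2\le e(F)\le d$. Say that a connected graph $F'\in\cC$ \emph{precedes} $F$ if $e(F')=e(F)$ and either $F'$ has more vertices, or it has equally many vertices and fewer leaves. There are finitely many connected graphs with $e(F)$ edges. By induction, it suffices to find an element of $\tau(\cL)$ that is a nonzero multiple of $t_F$ plus a combination of the $t_{F'}$ with $F'$ preceding $F$.

Take $u,v,w,J$ from Lemma~\ref{lem:edge}. Put $j=|J|$, let $H=F-J$ be rooted at $uv$, and let $I=V(H)\setminus\{u,v\}$. The set $I$ contains $w$ and induces a connected graph. Define $\alpha$ on $E(H)\setminus\{uv\}$ by $\alpha_{uw}=j+1$ and $\alpha_e=1$ for the other edges. The coefficient of $a^\alpha$ in $\log\Phi_H(a)$ is
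\begin{equation}\label{eq:coef}
\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\sum_{(S_1,\dots,S_k)}[S_1+uv]\cdots[S_k+uv]\ \in\cL .
\end{equation}
The inner sum is over tuples of nonempty subsets of $E(H)\setminus\{uv\}$ such that every $S_i+uv$ is connected and each edge $e$ belongs to exactly $\alpha_e$ of the sets.

Fix such a tuple, and let $F'\in\cC$ be the graph obtained by gluing the $S_i+uv$ along $uv$. It has $e(H)+j=e(F)$ edges. For $x\in I$, let $n_x$ be the number of sets $S_i$ that contain an edge at $x$. Then $n_x\ge1$ and $n_w\ge j+1$, so
\[
|V(F')|=2+\sum_{x\in I}n_x\ \ge\ 2+|I|+j=|V(F)| .
\]
If the inequality is strict, then $F'$ precedes $F$.

Suppose that equality holds. Then $n_w=j+1$, and $n_x=1$ for $x\in I\setminus\{w\}$. Thus a set $S_i$ that touches a vertex $x\in I\setminus\{w\}$ contains every edge at $x$. Each $S_i$ touches $I$, and following a path to $w$ inside $I$ shows that it touches $w$. Hence $k=j+1$ and every $S_i$ contains $uw$. In other words, $F'$ arises from $H$ by splitting $w$ into $j+1$ copies, each adjacent to $u$, and distributing the other edges at $w$ among the copies. There are two cases.

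\emph{Case 1: at most one copy receives further edges.} The other $j$ copies are leaves at $u$, so $F'\cong F$.

\emph{Case 2: at least two copies receive further edges.} At most $j-1$ copies are leaves, whereas $J$ consists of $j$ leaves of $F$. The vertices of $H-w$ have the same degrees in $F'$ as in $F$. So $F'$ has fewer leaves than $F$ and precedes it.

Case~1 occurs for $S_1=E(H)\setminus\{uv\}$ and $S_2=\dots=S_{j+1}=\{uw\}$. All of its occurrences in~\eqref{eq:coef} carry the same coefficient $(-1)^j/(j+1)$, so they do not cancel. Applying $\tau$ to~\eqref{eq:coef} gives the required element.
\end{proof}

\begin{lemma}\label{lem:dense}
A polynomial $Q\colon\cV\to\RR$ that vanishes at every $P_H(a)$ vanishes on all of $t_{K_2}+\cV'$.
\end{lemma}

\begin{proof}
If two weighted rooted graphs are glued along their roots, the corresponding elements $\Phi$ multiply. Indeed, an edge set containing the root is connected exactly when its part in each of the two graphs is connected.

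Choose a basis $\ell_1,\dots,\ell_r$ of $\cL$ with $\ell_i=\log\Phi_{H_i}(a^i)$. Gluing $n_i$ copies of $(H_i,a^i)$ for each $i$ shows that
\[
Q\bigl(\tau\exp(n_1\ell_1+\dots+n_r\ell_r)\bigr)=0
\]
for all nonnegative integers $n_i$. The left side is a polynomial in $(n_1,\dots,n_r)$ by nilpotency, so it vanishes for all real $n_i$. Thus $Q$ vanishes on the image of $\tau\circ\exp\colon\cL\to t_{K_2}+\cV'$. The derivative of this map at zero is $\tau|_{\cL}$, which maps onto $\cV'$ by Lemma~\ref{lem:onto}. The image therefore contains a nonempty open subset of $t_{K_2}+\cV'$, and the claim follows.
\end{proof}

We can now carry out Step~2.

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Let $\cK\subseteq\fm$ be the span in the statement. It contains the cumulants of all graphs in $\cC$, since a nonzero $\kappa_G(\alpha)$ is also a cumulant of the support of $\alpha$, which is connected and has at most $d$ edges.

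Let $H$ be a rooted graph with weight $z$ on $uv$ and fixed weights $a$ on the other edges. Then $\bZ_H=X+zY$, where
\[
X=\sum_{S\not\ni uv}a^St_S\in1+\fm,
\qquad
Y=\sum_{S\not\ni uv}a^St_{S+uv}\in P_H(a)+\fm^2 .
\]
For $k\ge1$, the coefficient of $z^k$ in $\log(X+zY)$ is $(-1)^{k-1}(Y/X)^k/k$. This coefficient is a linear combination of cumulants. Therefore
\begin{equation}\label{eq:power}
P_H(a)^k\in\cK+\fm^{k+1}.
\end{equation}

Let $\Lambda$ be a linear functional on $\fm$ that vanishes on $\cK$. We show by downward induction on $k\ge1$ that it vanishes on $\fm^k$, starting from $\fm^{d+1}=0$. Suppose that it vanishes on $\fm^{k+1}$. By~\eqref{eq:power} and Lemma~\ref{lem:dense}, the polynomial $x\mapsto\Lambda(x^k)$ vanishes on $t_{K_2}+\cV'$. By homogeneity and continuity, it vanishes on $\cV$. Polarization gives $\Lambda(x_1\cdots x_k)=0$ for all $x_1,\dots,x_k\in\cV$. These products span $\fm^k$ modulo $\fm^{k+1}$, which completes the induction. Hence $\Lambda=0$ and $\cK=\fm$.
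\end{proof}

\subsection{Proof of Theorem~\ref{thm:compress}}\label{app:compress}

\begin{proof}
Write $\partial_e$ for the derivative with respect to the weight of the edge $e$. Every cumulant of a graph $H$ is a multiple of a coefficient of some polynomial $\partial_e\log\bZ_H$. By Theorem~\ref{thm:span}, the space $\fm$ therefore has a basis of the form
\[
\psi_i=(\partial_{e_i}\log\bZ_{H_i})(a^i),\qquad i=1,\dots,N,
\]
where each $H_i\in\cC$ is connected, $e(H_i)\le d$, and the weights $a^i$ are positive. Let $(G,a)$ be the disjoint union of the weighted graphs $(H_i,a^i)$.

Let $\psi_{i,l}$ be the homogeneous part of $\psi_i$ of degree $l$. Densities lie in $[0,1]$, so the Taylor series of $\log Z_G(\cdot\,;W)$ converges on a neighborhood of zero, uniformly in $W$. As $\lambda\to0$, we obtain in $C(\Wz)$
\begin{equation}\label{eq:taylor}
(\partial_{e_i}\log Z_G)(\lambda a)=\sum_{l=1}^d\lambda^{l-1}\psi_{i,l}+O(\lambda^d).
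\end{equation}

Represent $g$ by $g_0+g_1+\dots+g_d\in\cA$, where $g_j$ is homogeneous of degree $j$. For $j\ge1$, write $g_j=\sum_i\beta_{ij}\psi_i$. Comparing degrees shows that $\sum_i\beta_{ij}\psi_{i,l}$ equals $g_j$ if $l=j$ and is zero otherwise. Let $\xi\in\RR^{E(G)}$ have entries $\xi_{e_i}=\sum_{j=1}^d\lambda^{1-j}\beta_{ij}$ and vanish on the other edges. By~\eqref{eq:taylor}, the directional derivative along $\xi$ satisfies
\[
(\partial_\xi\log Z_G)(\lambda a)=\sum_{j=1}^d\bigl(g_j+O(\lambda^{d+1-j})\bigr)=g-g_0+O(\lambda).
\]
Since $Z_G(\lambda a)=1+O(\lambda)$, it follows that
\[
\bigl\|g-g_0Z_G(\lambda a)-(\partial_\xi Z_G)(\lambda a)\bigr\|_\infty\le\varepsilon/2
\]
for all small $\lambda>0$. Fix such a $\lambda$, and with it $\xi$. As $\eta\downarrow0$,
\[
\eta^{-1}Z_G(\lambda a+\eta\xi)-(\eta^{-1}-g_0)Z_G(\lambda a)\ \longrightarrow\ g_0Z_G(\lambda a)+(\partial_\xi Z_G)(\lambda a)
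\]
uniformly on $\Wz$. Take $a'=\lambda a+\eta\xi$, $c'=\eta^{-1}$, and $c=\eta^{-1}-g_0$. For small $\eta$, these are positive and the total error is at most $\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:size}}\label{app:size}

\begin{proof}
Consider a sum of units of total size at most $\nu$. Merge the units of size zero into one constant. In each remaining unit, absorb the constant factors into a nonconstant factor and discard the isolated vertices. This leaves one of finitely many lists of motifs, with at most $2\nu+1$ parameters. All such sums lie in the finite-dimensional span of the densities of graphs with at most $\nu$ edges. In that space they form a semialgebraic set of dimension at most $2\nu+1$, and taking the closure does not increase the dimension. Hence $N_d(\cC)+1\le2\nu+1$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:conseq}}

\subsection{Proof of Proposition~\ref{prop:jackson}}\label{app:jackson}

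For a symmetric kernel $U$ and $x\in[0,1]^n$, let $U[x]$ be the matrix with off-diagonal entries $U(x_i,x_j)$ and zero diagonal. The second sampling lemma~\cite[Lemma~10.16]{Lov} implies that, for $n\ge2$, uniformly random $x$, and every graphon $W$,
\begin{equation}\label{eq:sampling}
\EE\,\dcut(W[x],W)\le C/\sqrt{\log n}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:jackson}]
A constant approximates $f$ within one, so we may assume $d\ge16$. Put $n=\lfloor d^{1/4}\rfloor\ge2$ and $k=\lceil n^{1/3}\rceil\le n$.

\medskip\noindent\textbf{Replacing edges by paths.}
Let $T$ be the integral operator of $W$. Its eigenvalues satisfy $\sum_i\lambda_i^2\le1$. The polynomial $q(z)=(1-(1-z^2)^k)/z$ satisfies $|q(z)|\le\min\{k|z|,1/|z|\}\le\sqrt k$ on $[-1,1]$. Hence the kernel
\[
U(x,y)=\bigl\langle W(x,\cdot),\,q(T)\,W(y,\cdot)\bigr\rangle
\]
is bounded by $\sqrt k$. It is a linear combination of the kernels of $T^3,\dots,T^{2k+1}$, with coefficients that do not depend on $W$. The difference $\Delta=W-U$ is bounded by $2\sqrt k$ and has eigenvalues $\lambda_i(1-\lambda_i^2)^k$. Therefore
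\[
t(C_4,\Delta)=\sum_i\lambda_i^4(1-\lambda_i^2)^{4k}\le\frac1k\sum_i\lambda_i^2\le\frac1k .
\]
The cut norm is at most the operator norm, so $\|X\|_\square^4\le t(C_4,X)$ for every bounded symmetric kernel $X$. A fraction at most $6/n$ of the maps from $V(C_4)$ to $\{1,\dots,n\}$ are not injective. It follows that
\begin{equation}\label{eq:delta}
\EE\|\Delta[x]\|_\square^4\le\frac1k+\frac{96k^2}{n}\le Cn^{-1/3}.
\end{equation}

\medskip\noindent\textbf{Replacing the target by a polynomial.}
On symmetric $n\times n$ matrices with zero diagonal, define $\tilde f(X)=\min_Y\{f(Y)+\|X-Y\|_\square\}$, where $Y$ ranges over such matrices with entries in $[0,1]$. This function extends $f$ and is $1$-Lipschitz in the cut norm. Given $X$ with entries in $[-\sqrt k,\sqrt k]$, form a random symmetric matrix $X'$ with zero diagonal as follows. Independently for $i<j$, let $X'_{ij}$ be the average of $n$ independent $\pm\sqrt k$ variables of mean $X_{ij}$. The Bernstein polynomial $B(X)=\EE\tilde f(X')$ has degree at most $n$ in each $X_{ij}$, and
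\begin{equation}\label{eq:bern}
|B(X)-\tilde f(X)|\le\max_{i<j}\EE|X'_{ij}-X_{ij}|\le\sqrt{k/n}.
\end{equation}

\medskip\noindent\textbf{Conclusion.}
Define $g(W)=\EE\,B(U[x])$. By \eqref{eq:sampling}, \eqref{eq:delta}, and~\eqref{eq:bern},
\[
|g(W)-f(W)|\le\sqrt{k/n}+\EE\|\Delta[x]\|_\square+\EE\,\dcut(W[x],W)\le C/\sqrt{\log d}.
\]
Expanding $B$ and $U$ writes $g$ as a linear combination of densities. Each graph that occurs consists of $n$ vertices, with each pair joined by at most $n$ paths. The paths are internally disjoint and have lengths between $3$ and $2k+1$. Such a graph belongs to $\cD$ by Example~\ref{ex:D}, and it has at most $\binom n2n(2n+1)\le n^4\le d$ edges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

\begin{proof}
Let $\chi$ equal $1$ on $[0,\frac12]$ and $-1$ on $(\frac12,1]$. For $p\in[\frac14,\frac34]$ and $|y|\le\frac14$, consider the graphon
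\begin{equation}\label{eq:family}
W_{p,y}(x,x')=p+y\,\chi(x)\chi(x').
\end{equation}
It satisfies $t(K_2,W_{p,y})=p$ and $t(K_3,W_{p,y})=p^3+y^3$.

Put $\theta=1/192$ and $p_i=\frac14+\frac{i-1}{10}$ for $1\le i\le6$. Let $\gamma$ take the values $0,\theta,0,3\theta,2\theta,3\theta$ at $p_1,\dots,p_6$, be affine between consecutive points, and be extended by constants on both sides. The target is the Lipschitz function
\[
f(W)=\gamma\bigl(t(K_2,W)\bigr)+t(K_3,W)-t(K_2,W)^3 ,
\]
for which $f(W_{p,y})=\gamma(p)+y^3$. Suppose that $\|f-\sigma\circ h\|_\infty<\theta/2$. Then
\begin{equation}\label{eq:fibers}
h(W)=h(W')\quad\Longrightarrow\quad|f(W)-f(W')|<\theta .
\end{equation}

For integers $0\le i\le j\le3$, let
\[
\Gamma_{ij}=\bigl\{(p,y):\ \tfrac14\le p\le\tfrac34,\ \ i\theta\le\gamma(p)+y^3\le j\theta\bigr\}.
\]
On this set $|y|^3\le3\theta=1/64$, so~\eqref{eq:family} is defined. The set is the image of $[\frac14,\frac34]\times[i\theta,j\theta]$ under the continuous map $(p,c)\mapsto(p,(c-\gamma(p))^{1/3})$. Hence $I_{ij}=\{h(W_{p,y}):(p,y)\in\Gamma_{ij}\}$ is a compact interval. By~\eqref{eq:fibers}, $I_{ij}\cap I_{kl}=\emptyset$ whenever $j<k$.

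In particular, $I_{00},I_{11},I_{22},I_{33}$ are pairwise disjoint. The interval $I_{i,i+1}$ contains $I_{ii}$ and $I_{i+1,i+1}$ and misses the other two. Thus intervals with consecutive indices are neighbors on the real line, and the four intervals appear in monotone order. Replacing $h$ by $-h$ if necessary, we assume that the order is increasing. Then $I_{01}$ lies strictly to the left of $I_{23}$.

Now let $q(p)=h(W_{p,0})=\prod_{i<j}(a_{ij}p+b_{ij})$. We have $q(p_2)>\max\{q(p_1),q(p_3)\}$, so $q$ has a local maximum in $(p_1,p_3)$ with value $M\in I_{01}$. Similarly, $q$ has a local minimum in $(p_4,p_6)$ with value $M'\in I_{23}$. Since $M<M'$, either $M<0$ or $M'>0$. In both cases $|q|$ has a local minimum at which it is positive. But $q$ is not constant, so wherever $q\ne0$,
\[
(\log|q|)''(p)=-\sum_{i<j}\frac{a_{ij}^2}{(a_{ij}p+b_{ij})^2}<0 .
\]
This is a contradiction.
\end{proof}

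\subsection{Proof of Proposition~\ref{prop:complex}}\label{app:complex}

\begin{proof}
Let $\mathcal U$ be the uniform closure of the functions $cZ_G(a)$ with $G\in\cD$ and with $c,a$ complex. It is closed under products. Fix $G\in\cD$, real weights $a$, and $j\ge1$. Let $\ell\in C(\Wz)$ be the coefficient of $z^j$ in $\log Z_G(za)$. Given $\beta\in\mathbb C$ and a large integer $n$, choose $z$ with $jz^j=\beta/n$. Summing logarithms over the $j$th roots of unity removes all degrees not divisible by $j$, so
\[
\prod_{\omega^j=1}Z_G(\omega za)^n=\exp\bigl(njz^j\ell+O(n|z|^{2j})\bigr)=\exp\bigl(\beta\ell+O(1/n)\bigr).
\]
Hence $e^{\beta\ell}\in\mathcal U$. By Theorem~\ref{thm:span}, the functions $\ell$ and the constants span $\bigcup_d\HD_d(\cD)$, which is dense in $C(\Wz)$ by Proposition~\ref{prop:jackson}. Therefore $e^g\in\mathcal U$ for every continuous $g\colon\Wz\to\mathbb C$. Taking the principal logarithm $g=\log(f+\mathrm i\varepsilon)$ and letting $\varepsilon\downarrow0$ shows that $f\in\mathcal U$.
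\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

The lower bound requires many well-separated graphons. We use a bipartite construction with exponentially more steps on one side than on the other, as in~\cite{KV}.

\begin{lemma}\label{lem:packing}
For every sufficiently large integer $r$, there are at least $\exp\lfloor e^{r/32}\rfloor$ graphons with pairwise cut distances at least $\varepsilon_r=1/(1500\sqrt r)$.
\end{lemma}

\begin{proof}
Put $k=\lfloor e^{r/32}\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $r/4$ contains a fraction at most $e^{-r/8}$ of $\{\pm1\}^r$. We can thus greedily choose a code of $k^4$ words in $\{\pm1\}^r$ with pairwise Euclidean distances at least $\sqrt r$.

Split $(\frac34,1]$ into equal intervals $J_1,\dots,J_r$. For a set $S$ of $k$ codewords, let $z^S\colon[0,\frac34]\to S$ take each value on an interval of length $3/(4k)$. Define $U_S(x,y)=U_S(y,x)=z_i^S(x)$ for $x\le\frac34$ and $y\in J_i$, and set $U_S=0$ elsewhere. Let $W_S=(1+U_S)/2$.

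Fix a set $T$ of $k$ codewords. We count the sets $S$ with $\dcut(W_S,W_T)<\varepsilon_r$. For such an $S$, choose $\varphi$ with $\|U_S-U_T^\varphi\|_\square<2\varepsilon_r$. The set $X=\{x\le\frac34:\varphi x\le\frac34\}$ has measure at least $\frac12$. Define $P\in[0,1]^{r\times r}$ by $P_{ij}=4r\,|J_i\cap\varphi^{-1}J_j|$. The $L^\infty\to L^1$ norm of a kernel is at most four times its cut norm. Applying $U_S-U_T^\varphi$ to the function $4r\sum_i\xi_i\mathbf 1_{J_i}$, with $\xi\in\{\pm1\}^r$, gives
\[
\int_X\bigl|\langle\xi,\,z^S(x)-Pz^T(\varphi x)\rangle\bigr|\,dx\le32r\varepsilon_r .
\]
Average over $\xi$ and use Khintchine's inequality $\EE|\langle\xi,y\rangle|\ge\|y\|_2/\sqrt2$ to obtain
\[
\int_X\|z^S(x)-Pz^T(\varphi x)\|_2\,dx\le46r\varepsilon_r<\frac{\sqrt r}{32}.
\]
By Markov's inequality, the integrand is at most $\sqrt r/4$ on a subset of $X$ of measure at least $\frac38$. So at least $k/2$ words of $S$ lie within $\sqrt r/4$ of the set $PT$.

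Round the entries of $P$ down to multiples of $1/(8r)$, and call the result $P'$. The same words lie within $3\sqrt r/8$ of $P'T$. By the separation of the code, at most $k$ codewords lie that close to $P'T$. There are $(8r+1)^{r^2}$ choices of $P'$. Given $P'$, there are at most $2^k$ choices for the part of $S$ among these codewords, and at most $(k^4)^{k/2}$ choices for the rest of $S$.

In total there are $\binom{k^4}{k}\ge k^{3k}$ sets of $k$ codewords. A greedy selection therefore yields at least $(k/2)^k(8r+1)^{-r^2}$ graphons at pairwise distance at least $\varepsilon_r$. This number exceeds $e^k$ for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Constants are units and $\Wz$ has diameter one, so $\cE\le1$ always.

\medskip\noindent\textbf{One summand or width one.}
For $s=1$, divide the function of Theorem~\ref{thm:one} by its Lipschitz constant. For $w=1$, every motif is a forest, because the first vertex of a cycle has two later neighbors. The graphon~\eqref{eq:family} has constant degree $p$, so the density of a forest in it does not depend on $y$. Sums of units of width at most one therefore agree on $W_{1/2,0}$ and $W_{1/2,1/4}$. The $1$-Lipschitz function $t(K_3,\cdot)/3$ differs by $1/192$ on these graphons. In both cases $\cE\asymp1$.

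\medskip
For the rest of the proof, let $s,w\ge2$ and put $\mu=\min\{\log m,\log\log(sm)\}$. Note that $\mu\ge\log\log4>0$. We must show that $\cE\asymp\mu^{-1/2}$.

\medskip\noindent\textbf{Upper bound.}
Since $\cE\le1$, we may assume $m\ge4^5$. Let $d$ be the largest integer such that
\[
2d\le m\qquad\text{and}\qquad(2d)^{2d+1}\le\max\{s,m\}.
\]
Then $d\ge2$, and maximality gives $\mu\le C\log d$. By Proposition~\ref{prop:jackson}, it suffices to approximate each $g\in\HD_d(\cD)$ arbitrarily well. A graph with at most $d$ edges and no isolated vertices has at most $2d$ vertices, so $N_d(\cD)+1\le(2d)^{2d}$. If $s\ge m$, we represent $g$ exactly, using one unit of depth $m$ for each density. If $s<m$, we use the two units of Theorem~\ref{thm:compress}, whose motif has at most $(d+1)N_d(\cD)\le m$ vertices. All these units have width at most two.

\medskip\noindent\textbf{Lower bound.}
Let $r$ be large, let $W_1,\dots,W_K$ be the graphons of Lemma~\ref{lem:packing}, and suppose that $\cE(s,m,w)<\varepsilon_r/2$. Every assignment of the values $\pm\varepsilon_r/2$ to these graphons extends to a $1$-Lipschitz function on $\Wz$. Hence sums of $s$ units of depth $m$ realize all $2^K$ strict sign patterns on $W_1,\dots,W_K$. This bounds $K$ in two ways.

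First, these sums lie in a linear space of dimension at most $2^{\binom m2}$, so $K\le2^{\binom m2}$. Second, their value at each $W_i$ is a polynomial of degree at most $D=\binom m2$ in $n=sm(m-1)$ real parameters. Warren's theorem~\cite{War} states that $K\ge n$ real polynomials of degree at most $D$ in $n$ variables realize at most $(4eDK/n)^n$ strict sign patterns. Thus either $K<n$ or $2^{K/n}\le4eDK/n$. Since $2^x\ge x^2/2$ for $x\ge0$, both alternatives give $K\le8eDn\le11sm^4$.

Together with $\log K\ge\lfloor e^{r/32}\rfloor$, the two bounds imply $r\le C_0\mu$ for an absolute constant $C_0$. Now choose the least integer $r>C_0\mu$ that is large enough for Lemma~\ref{lem:packing}. For this $r$ the supposition fails, so $\cE(s,m,w)\ge\varepsilon_r/2\ge\mu^{-1/2}/C$.
\end{proof}

\end{document}
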